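# Facets of mixed-integer sets from two rows with several bounds or several adjacent bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andersen, Louveaux and Weismantel showed that two rows of a simplex tableau with one bounded non-basic variable are described by inequalities derived from at most six variables. We determine how large any extension of this description must be. Consider two integer variables and $n$ continuous variables, $k$ of them bounded, with rational data and a mixed-integer hull of dimension $n$. The maximum number of facets is $4^kn^4$. With a fixed number $t\ge1$ of general side constraints, it is $4^kn^{3t+5}$. Both results hold up to factors polynomial in $k$ and in the bit length of the individual numbers, and the lower bounds use numbers of $O(\log n)$ bits. In particular, keeping all constraints of two adjacent bases can produce $\Omega(n^8)$ facets. For any fixed number $m\ge2$ of rows, the exponential factor is $2^{mk}$.

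**Keywords** Mixed Integer Programming, Two Rows, Upper Bounds, Adjacent Bases, Number of Facets

## 1 Introduction

We study the set

$$P_I:=\Big\{(x,s)\in\mathbb Z^m\times\mathbb R^n_+ : x=f+\sum_{j=1}^n s_jr^j,\ \ s_j\le u_j\text{ for }j\in B,\ \ As\le b\Big\},\tag{1}$$

where $|B|=k$ and $A$ has $t$ rows, called *side constraints*. The main case is $m=2$. The data are rational, with numerators and denominators at most $\Delta$ in absolute value, and $P_{LP}$ is the LP relaxation. We assume throughout that $\operatorname{conv}(P_I)$ has dimension $n$. The numbers $m$ and $t$ are fixed, and implied constants may depend on them. We put $\kappa:=(k+1)\log_2(2\Delta)$.

For $m=2$ and $k=t=0$, the facets come from splits, triangles and quadrilaterals [1, 8]. Andersen, Louveaux and Weismantel [2] treated $k=1$, $t=0$, and showed that it suffices to add pentagons built from at most six variables. They left the case of several bounds open.

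Their motivation was a pivot between two adjacent bases. If $s_e$ enters the basis and the constraint $a\cdot s\le b$ blocks it, then the cones of the two bases intersect in $\{s\ge0: a\cdot s\le b\}$. This is the case $t=1$ of (1). The model of [2] uses the bound $s_e\le b/a_e$ instead. This bound is implied when $a\ge0$, and it is equivalent to the blocking constraint when $a_e$ is the only non-zero entry. One can therefore try to extend [2] in two directions: by allowing more bounds, or by keeping the actual blocking constraints of $t$ pivots.

Two earlier results concern the size of such descriptions. Basu, Hildebrand and Köppe [6] proved that the number of facets is polynomial in the input size when $m=2$ and $k=t=0$. Hildebrand, Oertel and Weismantel [11] gave a cube with one integrality constraint in which each vertex is cut off by its own facet. This amounts to $2^k$ facets for $m=1$.

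We give matching upper and lower bounds in both directions. For $m=2$, for $n-k$ at least a constant and for $\Delta$ at least a fixed power of $n$, the maxima are as follows, up to factors $\kappa^{O(1)}$.

| Side constraints | Facets counted | Maximum number |
|---|---|---|
| $t=0$ | all | $4^kn^4$ |
| $t=0$ | those in the *standard form* $\alpha\cdot s\ge1$, $\alpha\ge0$ of [2] | $3^kn^4$ |
| $t\ge1$ | all | $4^kn^{3t+5}$ |

Thus a bound doubles the number of bases but quadruples the number of facets. A single bound leaves the exponent of $n$ at 4, whereas a single blocking constraint raises it to 8. Hence no rule that attaches $\kappa^{O(1)}$ inequalities to each choice of six, or even seven, variables can describe the case $t=1$. For $m\ge3$ we determine the exponential factor $2^{mk}$, and we determine the exponent of $n$ up to an additive term independent of $t$.

In Sect. 2 we attach $2^m$ dual vectors to every valid inequality. In Sect. 3 we use them to encode facets, which gives the upper bounds. The examples are constructed in Sect. 4.

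## 2 Basic properties of the valid inequalities

Zero rows of $A$ may be deleted. Add slack variables $s_{n+1},\dots,s_{n+t}$, and let $N:=\{1,\dots,n+t\}$, $U:=N\setminus B$, $d:=m+t$ and $p:=2^m$. Since $s$ determines $x$, we can write

$$P_I=\{s\in Q: Ws\in\Lambda\},\qquad Q:=\{s\in\mathbb R^N_+: s_j\le u_j\text{ for }j\in B\},\qquad \Lambda:=\Gamma\times\{b\}.\tag{2}$$

Here $\Gamma=\mathbb Z^m-f$, and $W$ has columns $w^j\in\mathbb Q^d$. In examples we allow any rational linear change of coordinates in $\Gamma$.

The affine hull of $P_I$ has codimension $t$ in $\mathbb R^N$, and no coordinate is constant on it. By Meyer's theorem [12], $\operatorname{conv}(P_I)$ is a polyhedron with the same recession cone as $P_{LP}$.

Fix an inequality $\alpha\cdot s\ge\alpha_0$. Call $y\in\mathbb R^d$ *feasible* if $y\cdot w^j\le\alpha_j$ for all $j\in U$. For such $y$ define the affine function

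$$g_y(z):=y\cdot z+\min_{s\in Q}\sum_{j\in N}(\alpha_j-y\cdot w^j)s_j=y\cdot z-\sum_{j\in B}u_j\max\{0,\,y\cdot w^j-\alpha_j\}.$$

The minimizers form a face $G(y)$ of $Q$. On this face, $s_j=0$ if $\alpha_j>y\cdot w^j$, and $s_j=u_j$ if $\alpha_j<y\cdot w^j$. The coordinates in $S(y):=\{j:\alpha_j=y\cdot w^j\}$ are not fixed.

**Observation 1** *For $s\in Q$ we have $\alpha\cdot s\ge g_y(Ws)$, with equality if and only if $s\in G(y)$.*

**Definition 1** *A* certificate *for $\alpha\cdot s\ge\alpha_0$ is a finite set $Y$ of feasible vectors such that every $z\in\Lambda$ satisfies $g_y(z)\ge\alpha_0$ for some $y\in Y$.*

The next lemma is a polyhedral version of the optimality certificates of [4, 5]; see [9] for a related disjunctive statement when $m=2$. It uses Doignon's theorem [10]: a finite family of convex sets in $\mathbb R^m$ with no common integer point has a subfamily of at most $2^m$ sets with no common integer point.

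**Lemma 1** *An inequality with a certificate is valid for $P_I$. Every valid inequality has a certificate of size at most $p$.*

**Proof:** The first claim follows from Observation 1.

Let $\alpha\cdot s\ge\alpha_0$ be valid. Then $\omega:=\min\{\alpha\cdot s:s\in P_{LP}\}$ is finite. LP duality gives a feasible vector $y^0\in\{0\}\times\mathbb R^t$ with $g_{y^0}=\omega$ on $\Lambda$.

The dual of $\min\{\alpha\cdot s: s\in Q,\ Ws=z\}$ therefore has a non-empty feasible region, which does not depend on $z$. Choose one point from each of its minimal faces. This gives a finite set $Y$ of feasible vectors such that $\max_{y\in Y}g_y(z)$ is the optimal value for every $z\in WQ$. For $z\in\Lambda\cap WQ$ this value is at least $\alpha_0$.

Describe $WQ$ by finitely many rational inequalities $\rho\cdot z\le\rho_0$. By rationality, there is $\sigma>0$ such that every $z\in\Lambda\setminus WQ$ violates one of them by at least $\sigma$. For $M\ge0$ the vector $y^0+M\rho$ is feasible, and

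$$g_{y^0+M\rho}(z)\ge\omega+M(\rho\cdot z-\rho_0)\qquad\text{for }z\in\Lambda.$$

Adding these vectors to $Y$, with $\omega+M\sigma\ge\alpha_0$, gives a certificate. Now apply Doignon's theorem to the sets $\{x: g_y(x-f,b)<\alpha_0\}$. ∎

We list an inclusion-minimal certificate of size at most $p$ as $y_1,\dots,y_p$, repeating vectors if necessary. We write $g_i$, $G_i$ and $S_i$ for $g_{y_i}$, $G(y_i)$ and $S(y_i)$.

**Lemma 2** *Let $\alpha\cdot s\ge\alpha_0$ define a facet $F$ that is not defined by $s_j\ge0$ for any $j\in U$.*

*(i) $\alpha_j=\max_i y_i\cdot w^j$ for all $j\in U$.*

*(ii) $\alpha_j\in\{y_1\cdot w^j,\dots,y_p\cdot w^j\}$ for all but at most $p+t$ indices $j\in B$.*

*(iii) If $t=0$ and $\min_i y_i\cdot w^j\ge0$, then $y_i\cdot w^j=0$ for all $i$.*

**Proof:** Every $s\in F\cap P_I$ satisfies $\alpha_0=\alpha\cdot s\ge\max_i g_i(Ws)\ge\alpha_0$, so it lies in some $G_i$. If (i) fails for $j$, then $s_j=0$ on every $G_i$ and hence on $F$. This was excluded.

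For (ii), let $J$ be the set of exceptional indices. The coordinates in $J$ are fixed on each $G_i$, so the projection of $F$ to $\mathbb R^J$ has dimension at most $p-1$. Since $F$ has codimension $t+1$, this projection has dimension at least $|J|-t-1$. Hence $|J|\le p+t$.

Suppose (iii) fails for $j$. By minimality, the vectors with $y_i\cdot w^j=0$ do not form a certificate. So some $z\in\Lambda$ has $g_i(z)<\alpha_0$ for all of them. For a suitable large $M$, the point $z-Mw^j$ belongs to $\Lambda$ and has $g_i<\alpha_0$ for every $i$, a contradiction. ∎

**Example 1:** Let $m=2$, $t=0$ and $\Lambda=\Gamma_0:=\{(\xi,\eta)\in\mathbb Z^2:\xi+\eta\text{ odd}\}$. Take the unbounded columns

$$(1,2),\quad(-1,1),\quad(-1,-1),\quad(3,-2).\tag{3}$$

The quadrilateral inequality $2s_1+s_2+s_3+2s_4\ge1$ has the certificate

$$y_1=(1,\tfrac12),\quad y_2=(0,1),\quad y_3=(-1,0),\quad y_4=(0,-1).\tag{4}$$

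On a further column $(-1,5)$ these vectors take the values $\frac32,5,1,-5$. An unbounded variable receives the largest value as its coefficient. For a bounded variable, Lemma 2 permits all four. We will see that all four occur, after a small perturbation, independently for each bounded variable. ∎

## 3 Encodings of facets

**Lemma 3** *Let $F$ be as in Lemma 2. For each $i$, let $Z_i\supseteq WG_i$ be a rational polyhedron such that $g_i\ge\alpha_0$ on $Z_i\cap\Lambda$. Then there are faces $X_i$ of $\operatorname{conv}(Z_i\cap\Lambda)$, possibly empty, with*

$$F\cap P_I=\bigcup_{i=1}^p\{s\in G_i\cap P_I: Ws\in X_i\}.$$

*In particular, the faces $G_i$ and $X_i$ determine $F$. The choice $Z_i=WG_i$ satisfies the hypothesis.*

**Proof:** Let $X_i$ be the face on which $g_i=\alpha_0$. Every point of $F\cap P_I$ lies in some $G_i$, and $\alpha\cdot s=g_i(Ws)$ on $G_i$. This gives the identity. Together with the validity of $\alpha\cdot s\ge\alpha_0$, it also gives the last claim. ∎

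Cook, Hartmann, Kannan and McDiarmid [7] proved that the integer hull of a polyhedron in $\mathbb R^m$ given by $L$ inequalities, each of encoding length at most $\varphi$, has at most $2L^m(6m^2\varphi)^{m-1}$ vertices. A non-empty integer hull has the same recession cone as the polyhedron. After the lineality space is factored out, each face is determined by at most $m+1$ vertices and extreme rays. This gives the following.

**Observation 2** *If $Z$ is described by $\kappa^{O(1)}$ inequalities of encoding length $\kappa^{O(1)}$, then $\operatorname{conv}(Z\cap\Lambda)$ has $\kappa^{O(1)}$ faces.*

When $t\ge1$, the number of facets of $WG_i$ can grow with $n$, so the choice $Z_i=WG_i$ would give too large an exponent. We replace $WG_i$ by a polyhedron with a bounded number of facets.

Let $D:=d(p-1)$, and identify $\mathbb R^D$ with the space of tuples $v=(v_1,\dots,v_p)$ of vectors in $\mathbb R^d$ with $v_p=0$. Let $\mathcal A$ be the arrangement formed by the coordinate hyperplanes and the hyperplanes $(v_i-v_l)\cdot w^j=0$, for $i\ne l$ and $w^j\ne0$. It has $O(n)$ hyperplanes. Its closed cones are pointed, and its one-dimensional cones have generators of encoding length $O(\log 2\Delta)$.

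**Lemma 4** *There is a list of $O(n^{D-1})$ pairs $(C,V)$, where $C$ is a cone of $\mathcal A$ and $V$ is a set of at most $D$ generators of extreme rays of $C$, such that each cone $C$ of $\mathcal A$ is the union of the sets $\operatorname{cone}(V)$ over its pairs.*

**Proof:** This is the usual pulling triangulation. Choose an extreme ray generator $v(C)$ of each cone $C\ne\{0\}$. For each chain of cones $C_1\subset\dots\subset C_h$ with $\dim C_i=i$, list the pair $(C_h,\{v(C_1),\dots,v(C_h)\})$. Also list $(\{0\},\emptyset)$.

From any point of $C$ we can subtract a non-negative multiple of $v(C)$ and reach a facet of $C$. The covering property follows by induction.

Every chain extends to one of length $D$. In such a chain, $C_{D-1}$ spans a hyperplane of $\mathcal A$, the first $D-1$ cones form a chain of the arrangement induced on that hyperplane, and there are two choices of $C_D$. By induction, $L$ hyperplanes give at most $2(2L)^{D-1}$ such chains. ∎

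**Lemma 5** *Let $C$ be the smallest cone of $\mathcal A$ containing $\hat y:=(y_1-y_p,\dots,y_p-y_p)$, and let $(C,V)$ be a listed pair with $\hat y\in\operatorname{cone}(V)$. Then the polyhedra*

$$Z_i:=\Big\{z:(v_i-v_l)\cdot z\ge\min_{s\in G_i}(v_i-v_l)\cdot Ws\ \text{ for all }v\in V\text{ and all }l\Big\}$$

*satisfy the hypotheses of Lemma 3 and Observation 2.*

**Proof:** Clearly $WG_i\subseteq Z_i$. Define $s^{il}\in G_i$ by setting, for $j\in S_i$,

$$s^{il}_j:=u_j\ \text{ if }(y_i-y_l)\cdot w^j<0,\qquad s^{il}_j:=0\ \text{ otherwise}.$$

The first case occurs only for $j\in B$, since $y_i\cdot w^j=\alpha_j\ge y_l\cdot w^j$ for $j\in S_i\cap U$.

For $v\in C$, the number $(v_i-v_l)\cdot w^j$ is zero or has the sign of $(y_i-y_l)\cdot w^j$. Hence $s^{il}$ attains the minimum in the definition of $Z_i$ for all $v\in V$ simultaneously. This point has at most $k$ non-zero coordinates. So $Z_i$ is given by $O(1)$ inequalities of encoding length $O(\kappa)$.

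Let $z\in Z_i$. Since $\hat y\in\operatorname{cone}(V)$, we have $(y_i-y_l)\cdot(z-Ws^{il})\ge0$. By Observation 1,

$$g_i(z)-g_l(z)\ \ge\ g_i(Ws^{il})-g_l(Ws^{il})=\alpha\cdot s^{il}-g_l(Ws^{il})\ \ge\ 0.$$

If also $z\in\Lambda$, then $g_i(z)=\max_l g_l(z)\ge\alpha_0$. ∎

We can now count.

**Theorem 1** *Fix $m\ge2$ and $t\ge0$, and suppose that $\operatorname{conv}(P_I)$ has dimension $n$.*

*(i) The number of facets is at most $2^{mk}\,n^{(m+t)(2^m-1)-1}\,\kappa^{O(1)}$. For $m=2$ this is $4^kn^{3t+5}\kappa^{O(1)}$.*

*(ii) If $m=2$ and $t=0$, there are at most $4^kn^4\kappa^{O(1)}$ facets, and at most $3^kn^4\kappa^{O(1)}$ of them are in standard form.*

**Proof:** We may ignore the at most $n+t$ facets excluded in Lemma 2.

(i) There are $O(n^{D-1})$ choices of the pair $(C,V)$ in Lemma 5. For each $j$, the cone $C$ determines the order of the numbers $y_1\cdot w^j,\dots,y_p\cdot w^j$, including equalities. The faces $G_1,\dots,G_p$ are determined by the position of each $\alpha_j$ in this order.

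By Lemma 2, there is one position for $j\in U$. There are at most $p$ positions for $j\in B$, except that at most $p+t$ indices may use one of the at most $p+1$ gaps. This gives $p^k\kappa^{O(1)}$ tuples $(G_1,\dots,G_p)$.

The set $V$ and the face $G_i$ determine $Z_i$. By Observation 2 there are $\kappa^{O(1)}$ choices of $(X_1,\dots,X_p)$. Lemma 3 then determines the facet.

(ii) Use $Z_i=WG_i$. This is a translate of the sum of a planar cone and at most $k$ segments, so Observation 2 applies. It remains to count the tuples $(G_1,\dots,G_4)$.

For $j\in U$ we need only the set of indices $i$ that maximize $y_i\cdot w^j$. As $w$ moves around the unit circle, the set of maximizers of $y_i\cdot w$ changes only at the outer edge normals of $\operatorname{conv}\{y_1,\dots,y_4\}$. There are at most four such directions, and each has $O(n)$ possible positions among the directions of the columns. There are $O(1)$ ways to assign sets of maximizers to these directions and to the arcs between them. So the unbounded variables contribute $O(n^4)$ possibilities.

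Each of the six vectors $y_i-y_l\in\mathbb R^2$ has $O(k+1)$ possible sign patterns on the bounded columns. Given these patterns, there are $4^k\kappa^{O(1)}$ choices for the positions of the $\alpha_j$, as in (i).

If $\alpha_j\ge0$, then by Lemma 2(iii), $\alpha_j$ equals the smallest of the four numbers only when all four coincide. So $4^k$ can be replaced by $3^k$ for inequalities in standard form. ∎

## 4 Sets with many facets

The main result of this section shows that Theorem 1 is tight for two rows.

**Theorem 2** *Let $m=2$ and fix $t\ge0$. There are constants $c>0$ and $n_0$ such that, for all $k\ge0$ and $n\ge k+n_0$, some set (1) with $\Delta\le n^{O(1)}$ has a hull of dimension $n$ with the following properties.*

*(i) If $t=0$, it has at least $c\,4^k(n-k)^4$ facets, and at least $c\,3^k(n-k)^4$ of them are in standard form.*

*(ii) If $t\ge1$, it has at least $c\,4^k(n-k)^{3t+5}$ facets. For $t=1$ and $k=0$, the polyhedron $P_{LP}$ is the intersection of the cones of two adjacent feasible bases.*

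Since $n\le(k+1)(n-k)$, these bounds agree with Theorem 1 up to factors $\kappa^{O(1)}$.

**Theorem 3** *Fix $m\ge3$ and $t\ge0$. There are constants $c>0$ and $n_0$ such that, for all $k\ge0$ and $n\ge k+n_0$, some set (1) with $\Delta\le n^{O(1)}$ has a hull of dimension $n$ with at least*

$$c\,2^{mk}(n-k)^{(m-1)2^m+t(2^m-1)}$$

*facets.*

### 4.1 A general construction

We work with the form (2), where $\Gamma$ is a fixed rational translate of a rational lattice. Let

$$E:=dp-p-t=(m-1)2^m+t(2^m-1).$$

**Definition 2** *A* frame *consists of the vertices $z^1,\dots,z^p$ of a fundamental parallelepiped of $\Lambda$, rational vectors $y_1,\dots,y_p$, a rational number $\alpha_0$, and rational vectors $v^1,\dots,v^E$, called* ties, *such that:*

*(a) $y_i\cdot z^i=\alpha_0$, and $y_l\cdot z^i<\alpha_0$ for $l\ne i$.*

*(b) For each $\nu$, the maximum of $y_i\cdot v^\nu$ is attained by exactly two indices $i(\nu)$ and $l(\nu)$.*

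*(c) The following $p+E$ equations in the $dp+1$ unknowns $(y',\alpha_0')$ are linearly independent:*

$$y'_i\cdot z^i=\alpha'_0\quad(1\le i\le p),\qquad (y'_{i(\nu)}-y'_{l(\nu)})\cdot v^\nu=0\quad(1\le\nu\le E).\tag{5}$$

Condition (c) says that the solution space of (5) has dimension $t+1$. For $t=0$, systems of this kind appear in [8] and as the tilting spaces of [6].

Given several frames, call a vector $w$ *generic* if $y_1\cdot w,\dots,y_p\cdot w$ are distinct in each of them. The facets below are indexed in part by maps from the bounded variables to the vectors $y_i$. Similar maps index the inequalities of Anderson et al. [3] for the maximum of affine functions over a box.

**Lemma 6** *Suppose that $H$ frames have the same ties and pairwise different sets $\{z^1,\dots,z^p\}$. Let $\tau$ and $w^j$, $j\in B$, be generic. Let the integer $\Delta_0\ge2$ bound all numerators and denominators in these data.*

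*For every $q\ge1$ and every $n\ge k+Eq+2dpH-t$, there is a set (1) with $\Delta\le(\Delta_0q(k+1))^{O(1)}$ whose hull has dimension $n$ and at least $Hq^Ep^k$ facets.*

**Proof:** Let $\delta>0$ be small, and let $\varepsilon>0$ be much smaller. Their sizes are specified at the end. The matrix $W$ has three kinds of columns:

- the bounded columns $w^j$, $j\in B$, with $u_j=\varepsilon/k$;
- for each tie $v^\nu$, the $q$ unbounded *copies* $v^\nu+\varepsilon\gamma\tau/q$, where $\gamma=1,\dots,q$;
- for each point $z^i$ of each frame, the $2d$ unbounded *neighbours* $z^i\pm\delta e_\mu$, where $e_1,\dots,e_d$ are the unit vectors.

Repeat a neighbour if necessary, so that there are $n+t$ columns. Every point at $\ell_1$-distance less than $\delta$ from $z^i$ is a strictly positive combination of the neighbours of $z^i$. In particular $W$ has rank $d$, and so $\dim\operatorname{conv}(P_I)\le n$.

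*The inequalities.* Choose a frame, numbers $\gamma_1,\dots,\gamma_E\in\{1,\dots,q\}$, and a map $\pi:B\to\{1,\dots,p\}$. There are $Hq^Ep^k$ such choices. Put $B_i:=\{j\in B: y_i\cdot w^j>y_{\pi(j)}\cdot w^j\}$ and consider

$$\begin{aligned}
y'_i\cdot z^i-\sum_{j\in B_i}u_j\,(y'_i-y'_{\pi(j)})\cdot w^j&=\alpha'_0&&(1\le i\le p),\\
(y'_{i(\nu)}-y'_{l(\nu)})\cdot(v^\nu+\varepsilon\gamma_\nu\tau/q)&=0&&(1\le\nu\le E).
\end{aligned}\tag{6}$$

The coefficients of (5) and (6) differ by $O(\varepsilon\Delta_0)$. Fix a non-singular square submatrix of (5) of order $p+E$. For small $\varepsilon$ it remains non-singular in (6), so the solution space of (6) has dimension $t+1$.

Give the $t+1$ unknowns outside this submatrix their values in the frame, and solve for the others. The solution $(y',\alpha'_0)$ is close to $(y,\alpha_0)$. Thus, for small $\delta$ and $\varepsilon$:

1. $y'_i\cdot z^i>y'_i\cdot z^l$ for $l\ne i$.
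2. On each neighbour of $z^i$, the vector $y'_i$ is the only maximizer among $y'_1,\dots,y'_p$.
3. On the chosen copy of $v^\nu$, the maximizers are $y'_{i(\nu)}$ and $y'_{l(\nu)}$.
4. On $\tau$ and on each bounded column, the vectors $y'_i$ are in the same strict order as the vectors $y_i$.

Define

$$\alpha_j:=\max_i y'_i\cdot w^j\quad(j\in U),\qquad\alpha_j:=y'_{\pi(j)}\cdot w^j\quad(j\in B).\tag{7}$$

We claim that $\alpha\cdot s\ge\alpha'_0$ defines a facet. From now on $g_i$, $G_i$ and $S_i$ refer to $y'_i$.

*Validity.* The vectors $y'_i$ are feasible. By property 4 and (6), we have $g_i(z^i)=\alpha'_0$.

Use affine coordinates in which $\Lambda=\mathbb Z^m$ and the points $z^i$ form $\{0,1\}^m$. Given $z\in\Lambda$, let $z^i$ be the vertex with coordinate 1 exactly where $z$ has a positive coordinate. Then $z-z^i$ is a non-negative combination of the vectors $z^i-z^l$. By property 1, $g_i(z)\ge\alpha'_0$, with equality only if $z=z^i$.

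So the inequality is valid. Its tight points in $P_I$ form the union of the sets

$$T_i:=\{s\in G_i: Ws=z^i\}.$$

*Dimension.* Each $T_i$ contains a point $\bar s^i$ whose coordinates in $S_i$ all lie strictly between their bounds. To obtain it, give the bounded variables in $S_i$ the value $u_j/2$. Give the unbounded variables in $S_i$, other than the $2d$ neighbours of $z^i$, a tiny positive value. Fix the variables outside $S_i$ as in $G_i$. These variables contribute a vector of $\ell_1$-norm less than $\delta$, so the neighbours can complete the representation of $z^i$ with positive values.

Let $\beta\cdot s=\beta_0$ be an equation that holds on all the sets $T_i$. If $\sum_{j\in S_i}\lambda_jw^j=0$, we can move $\bar s^i$ slightly in direction $\lambda$ within $T_i$. Hence $\sum_{j\in S_i}\lambda_j\beta_j=0$. This is the linear dependence property of [2]. It gives vectors $y''_i$ with

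$$\beta_j=y''_i\cdot w^j\qquad\text{for all }j\in S_i.$$

The chosen copy of $v^\nu$ lies in $S_{i(\nu)}\cap S_{l(\nu)}$, so $y''$ satisfies the second line of (6). Each $j\in B$ lies in $S_{\pi(j)}$. Therefore

$$\beta_0=\beta\cdot\bar s^i=y''_i\cdot z^i-\sum_{j\in B_i}u_j(y''_i-y''_{\pi(j)})\cdot w^j,$$

and $(y'',\beta_0)$ solves (6).

The sets $S_i$ cover $N$, so $(\beta,\beta_0)$ is a fixed linear image of $(y'',\beta_0)$. The space of such equations thus has dimension at most $t+1$. Hence the tight points span an affine space of dimension at least $n-1$.

We can also represent $z^1$ using a small positive amount of a neighbour of $z^2$. By property 2 this point is not in $G_1$, so it is not tight. It follows that the hull has dimension $n$ and that the inequality defines a facet.

*The facets are distinct.* The facet determines the set $\{z^1,\dots,z^p\}$, hence the frame, and hence the sets $T_i$. The set $S_i$ consists of the coordinates that are strictly between their bounds somewhere on $T_i$. By property 4, $\pi(j)$ is the only $i$ with $j\in S_i$. Since $(y'_{i(\nu)}-y'_{l(\nu)})\cdot\tau\ne0$, only one copy of $v^\nu$ lies in $S_{i(\nu)}\cap S_{l(\nu)}$. This determines $\gamma_\nu$.

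*The form (1) and the size of the data.* Choose $t$ neighbours whose last $t$ coordinates form a non-singular matrix. Eliminate their variables using the last $t$ equations. Their non-negativity constraints become the side constraints. An affine map taking $\Gamma$ to $\mathbb Z^m$ then gives the form (1).

System (5) has fixed size. Its non-zero subdeterminants, and the gaps in the strict inequalities given by (a), (b) and genericity, are therefore at least $\Delta_0^{-O(1)}$ in absolute value. By Cramer's rule, $(y',\alpha'_0)$ is within $\varepsilon\Delta_0^{O(1)}$ of $(y,\alpha_0)$. So we may take $\delta=\Delta_0^{-c_1}$ and $\varepsilon=\Delta_0^{-c_2}$ for suitable integer constants $c_1<c_2$, for all choices at once. Each entry of (1) results from a bounded number of arithmetic operations on the entries of (2). This gives the bound on $\Delta$. ∎

Frames can be extended to any larger number of side constraints.

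**Lemma 7** *Consider frames with common ties and $t$ side constraints. Suppose there are $p-1$ vectors that have exactly two maximizers in each frame, and that these pairs form a spanning tree on $\{1,\dots,p\}$. Then for every $t'>t$ the frames extend to frames with common ties and $t'$ side constraints.*

**Proof:** Append a zero coordinate to $b$, to the points $z^i$, to the vectors $y_i$ and to the ties. For each of the $p-1$ given vectors $v$, add the tie $(v,1)$. Conditions (a) and (b) still hold.

Let $\mu_i$ be the new coordinate of $y'_i$. The old equations do not involve $\mu$. The new equations involve the differences $\mu_i-\mu_l$ along a spanning tree, and these are independent. So (c) holds. The step can be repeated using the vectors $(v,0)$. ∎

A generic vector remains generic when zeros are appended.

### 4.2 The case of upper bounds only

**Example 1 (continued):** Take

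$$z^1=(1,0),\quad z^2=(0,1),\quad z^3=(-1,0),\quad z^4=(0,-1),$$

the vectors (4), $\alpha_0=1$, and the ties (3). The maximizing pairs are $\{1,2\}$, $\{2,3\}$, $\{3,4\}$ and $\{4,1\}$. Conditions (a) and (b) are immediate.

A solution of (5) with $\alpha'_0=0$ has the form $y'_1=(0,a_1)$, $y'_2=(a_2,0)$, $y'_3=(0,a_3)$, $y'_4=(a_4,0)$. The ties give

$$2a_1=a_2,\qquad-a_2=a_3,\qquad a_3=a_4,\qquad3a_4=-2a_1.$$

Hence all $a_i$ vanish. The solution space is one-dimensional, so this is a frame. ∎

**Proof of Theorem 2(i):** Let $w^j=(-1,j+4)$ for $j\in B=\{1,\dots,k\}$, and let $\tau=(-1,5)$. The values $y_i\cdot w^j$ are

$$1+j/2,\qquad j+4,\qquad1,\qquad-j-4,$$

so these vectors are generic. Lemma 6 with $H=1$ and $q=\lfloor(n-k-16)/4\rfloor$ gives $4^kq^4$ facets.

If $\pi$ avoids the index 4, then $\alpha'_0$ and all coefficients (7) are positive. After scaling, these $3^kq^4$ facets are in standard form. ∎

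### 4.3 The case of adjacent bases

For $t=1$ a frame has seven ties, so one frame gives $\Omega(n^7)$ facets. To gain the last factor of $n$, we slide the parallelogram along the lattice while all seven ties stay fixed.

**Proof of Theorem 2(ii):** First let $t=1$ and $\Lambda=\Gamma_0\times\{1\}$. For $h=0,\dots,H-1$, define

$$z^1=(2h+1,0,1),\quad z^2=(2h,1,1),\quad z^3=(2h-1,0,1),\quad z^4=(2h,-1,1),$$

$$y_1=(1,0,-1-4h),\quad y_2=(-1,2,-2),\quad y_3=(-1,0,-1),\quad y_4=(-1,-2,-2),$$

and $\alpha_0=-2h$. The matrix with entry $y_l\cdot z^i-\alpha_0$ in row $i$ and column $l$ is

$$\begin{pmatrix}0&-3&-2&-3\\-1&0&-1&-4\\-2&-1&0&-1\\-1&-4&-1&0\end{pmatrix},$$

so (a) holds. The following ties do not depend on $h$, and the table verifies (b).

| Tie $v$ | $y_1\cdot v$ | $y_2\cdot v$ | $y_3\cdot v$ | $y_4\cdot v$ | Pair |
|---|---|---|---|---|---|
| $v^1=(-2,1,2)$ | $-4-8h$ | $0$ | $0$ | $-4$ | $2,3$ |
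| $v^2=(-4,1,2)$ | $-6-8h$ | $2$ | $2$ | $-2$ | $2,3$ |
| $v^3=(-2,-1,2)$ | $-4-8h$ | $-4$ | $0$ | $0$ | $3,4$ |
| $v^4=(-4,-1,2)$ | $-6-8h$ | $-2$ | $2$ | $2$ | $3,4$ |
| $v^5=(-2H,0,-1)$ | $4h+1-2H$ | $2H+2$ | $2H+1$ | $2H+2$ | $2,4$ |
| $v^6=(1,1,0)$ | $1$ | $1$ | $-1$ | $-3$ | $1,2$ |
| $v^7=(1,-1,0)$ | $1$ | $-3$ | $-1$ | $1$ | $1,4$ |

To verify (c), let $(y',\alpha'_0)$ solve (5). The first four ties give

$$y'_2-y'_3=\lambda(0,2,-1),\qquad y'_4-y'_3=\lambda'(0,-2,-1)$$

for some $\lambda,\lambda'$. The fifth gives $\lambda=\lambda'$. After subtracting $\lambda(y,\alpha_0)$, we may assume $y'_2=y'_3=y'_4$.

This common vector takes the value $\alpha'_0$ on the linearly independent points $z^2,z^3,z^4$, so it equals $(0,0,\alpha'_0)$. The last two ties and the equation $y'_1\cdot z^1=\alpha'_0$ give $y'_1=(0,0,\alpha'_0)$ as well. The solution space therefore has dimension two.

We have obtained $H$ frames with common ties and different parallelograms. The pairs of $v^1$, $v^3$ and $v^6$ form a spanning tree, so Lemma 7 extends these frames to every $t\ge1$, with $E=3t+4$.

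The vectors $w^j=(1,j+1,0,\dots,0)$, for $j\ge1$, have the values $1$, $2j+1$, $-1$ and $-2j-3$ in every frame. They are therefore generic. Use the first $k$ of them as bounded columns, and put $\tau=(1,2,0,\dots,0)$. Lemma 6 with

$$H=q=\Big\lfloor\frac{n-k}{11t+20}\Big\rfloor$$

gives $4^kq^{3t+5}$ facets. Here $\Delta_0=O(n)$, so $\Delta\le n^{O(1)}$.

Finally, let $t=1$ and $k=0$. All neighbours have a positive last coordinate. Eliminating one of them gives $P_{LP}=\{s\ge0:a\cdot s\le b\}$, with $b>0$ and $a_e>0$ for some $e$. Letting $s_e$ enter the basis is a non-degenerate pivot, and the cones of the two bases intersect in $P_{LP}$. ∎

These examples also measure how much is missed by the sets studied in [2]. A *one-edge relaxation* is obtained by choosing a basis of $P_{LP}$, feasible or not. One keeps the integrality of $x$, the non-negativity of the non-basic variables, and at most one upper bound on a non-basic variable that is valid for $P_{LP}$.

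**Corollary 4** *For the sets of Theorem 2, the fraction of facets that are valid for some one-edge relaxation is at most $2^{-k}((k+1)\log n)^{O(1)}$ when $t=0$. It is at most $n^{-2}(\log n)^{O(1)}$ when $t=1$ and $k=0$.*

**Proof:** It suffices to use the smallest valid bounds. This leaves at most $(k+1)2^k$ relaxations in the first case and $O(n^2)$ in the second. Each has a hull of dimension $n$ and entries of encoding length $\kappa^{O(1)}$. By Theorem 1(ii), each hull has at most $n^4\kappa^{O(1)}$ facets.

A facet inequality of $\operatorname{conv}(P_I)$ that is valid for such a relaxation also defines a facet of its hull. Comparison with Theorem 2 gives the result. ∎

### 4.4 More than two rows

**Proof of Theorem 3:** Start with $t=0$. Let $\Gamma=(2\mathbb Z+1)^m$, $\{z^1,\dots,z^p\}=\{-1,1\}^m$ and $\alpha_0=1$.

Choose rational points $y_i$ successively, near $z^i/m$ on the hyperplanes $y\cdot z^i=1$. Then (a) holds. No earlier point lies on the $i$th hyperplane, so we can choose $y_i$ outside the affine hull of any $m$ or fewer earlier points. Thus $\operatorname{conv}\{y_1,\dots,y_p\}$ is a simplicial $m$-polytope. By (a), every $y_i$ is a vertex.

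For each edge of this polytope, take $m-1$ linearly independent rational vectors in the relative interior of its normal cone. Each has exactly two maximizers. Impose (5) with all these vectors as ties. Every solution satisfies

$$y'_i-y'_l=\lambda_{il}(y_i-y_l)$$

on each edge, for some factor $\lambda_{il}$.

The three factors on a triangle agree. Since $m\ge3$, the factors are constant on each facet, and adjacent facets share an edge. Hence all factors agree, and $y'_i=\lambda y_i+\theta$ for a common $\lambda\in\mathbb R$ and $\theta\in\mathbb R^m$. The equations $\lambda+\theta\cdot z^i=\alpha'_0$ force $\theta=0$. So the solution space is one-dimensional.

The first $p$ equations of (5) are independent. Extend them to a maximal independent subsystem, and keep only the corresponding ties. This is a frame.

Any spanning tree of the graph of the polytope allows us to apply Lemma 7. Take a fixed generic vector $\tau$, and take the bounded columns sufficiently close to it, with entries of $O(\log n)$ bits. Lemma 6 with $H=1$ and $q=\lfloor(n-k-2dp)/E\rfloor$ completes the proof. ∎

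### 4.5 Conclusion

For two rows, any complete description with $k$ upper bounds needs $4^kn^4$ inequalities in the worst case, up to factors $\kappa^{O(1)}$. With a fixed number $t\ge1$ of side constraints it needs $4^kn^{3t+5}$. These numbers also suffice, within the same factors.

We have not optimized the factors $\kappa^{O(1)}$, and we have not classified the polygons that [2] associates with the facets. For $m\ge3$, the exponents of $n$ in Theorems 1 and 3 differ by $2^m-m-1$. For $m=2$ the corresponding gap equals one, and the true exponent is the lower value when $t=0$ and the upper value when $t\ge1$. We do not know whether the same holds for more rows.
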